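# How Weak Must Flow Covers Be? Size Bounds for Relaxations of the Capacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Weak Flow Cover inequalities for the Capacitated Facility Location Problem are implied by a linear relaxation of polynomial size. They recover every Flow Cover inequality with its setup coefficients divided by $m$, the number of facilities. We determine how large a cost-independent relaxation must be in order to replace $m$ by a smaller factor $\rho$. Up to polynomial factors, the worst-case size is $2^{\Theta(m/\rho)}$ for linear relaxations. For semidefinite relaxations and $\rho\ge2$, the exponent is $\sqrt{m/\rho}$, up to polylogarithmic factors. The lower bounds allow arbitrary additional variables and hold with capacities 2 and unit demands. Hence no relaxation of polynomial size improves the worst-case factor of the Weak Flow Covers by more than a polylogarithm. On the same instances, every relaxation of size $2^{o(\sqrt m/\log^2m)}$ closes a vanishing fraction of the integrality gap for some 0/1 costs, although one Flow Cover inequality closes all of it.

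*Keywords:* Facility Location, Flow Cover, extended formulations, semidefinite programming, lower bounds

## 1. Introduction

In the *Capacitated Facility Location Problem* (CFLP), the demands of $n$ customers must be served by facilities chosen among $m$ candidates of limited capacity, at minimum opening and service cost. The *Flow Cover* (FC) inequalities are a standard way to strengthen its linear relaxation (Aardal et al., 1995). Each one depends on a set of facilities and a set of customers. Aardal (1998) separates them in polynomial time when the capacities are equal and the customer set is fixed.

Avella et al. (2021) handle all customer sets at once by keeping a single setup term of each FC inequality. The resulting *Weak Flow Cover* (WFC) inequalities are separated by minimum cut computations, and they follow from a compact extended formulation. Adding up at most $m$ of them gives back the FC inequality, with its setup coefficients divided by $m$. We ask whether a better compact substitute exists.

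Earlier work does not answer this question. For a single demand, Bazzi et al. (2017) approximate cover-type inequalities by formulations of quasi-polynomial size. For the CFLP with metric costs, An et al. (2017) give an exponential-size relaxation with constant integrality gap. Kolliopoulos and Moysoglou (2013a, 2014) show that a constant gap needs exponential size in the original variables and in a restricted class of extended formulations. Bounds of that kind do not apply to the FC inequalities, whose own gap is unbounded (Kolliopoulos and Moysoglou, 2013b).

The closest lower bounds for unrestricted formulations concern matching. Rothvoß (2017) and Braun and Pokutta (2015) treat linear formulations, and OpenAI (2026) treats semidefinite ones. The last two results allow the odd-cut inequalities to be weakened by a fixed constant. Semidefinite lower bounds for constraint satisfaction are due to Lee et al. (2015), Kothari and Lin (2026) and Pelleriti and Pokutta (2026). Our question needs a finer estimate, since the inequalities are weakened by a factor almost as large as $m$.

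Say that a relaxation has *loss* $\rho$ if it implies every FC inequality with the setup coefficients divided by $\rho$. Relaxations may depend on the capacities and demands, but not on the costs. With $k=m/\rho\ge1$, and omitting polynomial factors, we prove the following bounds on their size.

| | Sufficient for every instance | Necessary for capacities 2 and unit demands |
|---|---|---|
| Linear | $2^{O(k)}$ | $2^{\Omega(k)}$ |
| Semidefinite, $\rho\ge2$ | $2^{O(\sqrt k\log 2k)}$ | $2^{\Omega(\sqrt k/\log^2 2k)}$ |

Thus the best worst-case loss at polynomial size is $\Theta(m/\log m)$ for linear relaxations. For semidefinite ones it is $m/\log^2m$, up to powers of $\log\log m$. We also bound the fraction of the gap that a small relaxation can close, which is the measure used in the experiments of Avella et al. (2021).

In §2 we give the formulation and the definitions, and in §3 we construct the relaxations. The linear lower bound is proved in §4. The semidefinite lower bound and the result on the gap closed are proved in §5.

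## 2. Problem formulation and preliminaries

### 2.1. Mathematical formulation

Let $I$ be the set of facilities, with capacities $C_i$, and let $J$ be the set of customers, with demands $D_j$. The binary variable $y_i$ indicates that $i$ is open, and $f_{ij}$ is the amount that $i$ supplies to $j$. The constraints, which we assume feasible, are
$$\sum_{i\in I}f_{ij}=D_j\ \ (j\in J),\qquad \sum_{j\in J}f_{ij}\le C_iy_i\ \ (i\in I),\qquad 0\le f_{ij}\le D_jy_i\ \ (i\in I,\ j\in J).$$
We write conv(CFLP) for the convex hull of the solutions, and LP for the polytope obtained by allowing $0\le y_i\le1$.

### 2.2. Known valid inequalities

Let $S\subseteq I$ and $K\subseteq J$ satisfy $\lambda=\sum_{i\in S}C_i-\sum_{j\in K}D_j>0$. The demand of $K$ served outside $S$ is
$$\Delta=\sum_{j\in K}D_j-\sum_{i\in S}\sum_{j\in K}f_{ij}.$$
For every $H\subseteq S$, the points of LP satisfy
$$\Delta\ge0,\qquad \Delta\ge\sum_{i\in H}C_i(1-y_i)-\lambda. \tag{1}$$
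For $\rho\ge1$, consider the inequality
$$\sum_{i\in S}(C_i-\lambda)^+(1-y_i)\le\rho\,\Delta. \tag{2}$$
The FC inequality is the case $\rho=1$. The WFC inequality for $h\in S$ reads $(C_h-\lambda)(1-y_h)\le\Delta$. Summing it over the $h$ with $C_h>\lambda$ gives (2) with $\rho=m$.

### 2.3. Relaxations and their size

A *relaxation* is a convex set containing conv(CFLP). It has *loss* $\rho$ if it satisfies (2) for all $(S,K)$. It is *linear of size $r$* if it is the projection of a set defined by linear equations and $r$ linear inequalities. It is *semidefinite of size $r$* if the inequalities are replaced by a linear matrix inequality of order $r$. A linear relaxation is also a semidefinite one of the same size.

We use the factorization theorem (Yannakakis, 1991; Gouveia et al., 2013; Braun et al., 2019), with the rescaling in Fawzi et al. (2015, Corollary 6.8).

**Lemma 1.** *Take finitely many affine functions that are nonnegative on a relaxation of size $r-1$, and finitely many solutions. Let $M$ be the matrix of their values.*

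*(i) If the relaxation is linear, $M$ is a sum of $r$ nonnegative matrices of rank at most one.*

*(ii) If it is semidefinite, $M_{ab}=\operatorname{tr}(A_aB_b)$ for positive semidefinite matrices of order $r$. Any such factorization can be replaced by one of the same order with $B_b\preceq \mathrm{Id}$ and $A_a\preceq r(\max M)\,\mathrm{Id}$.*

Logarithms written $\log$ are in base 2. All implicit constants are absolute.

## 3. Relaxations with a prescribed loss

Both constructions split the facilities into groups and treat each group separately.

**Theorem 2.** *Let $1\le\rho\le m$ be an integer and $k=\lceil m/\rho\rceil$. Every instance has a linear relaxation with loss $\rho$ and size $O(2^km^2n)$.*

*Proof.* Partition $I$ into $\rho$ groups of at most $k$ facilities. For a group $H$, take the convex hull of the points of LP that are binary on $H$. It has an extended formulation of size $O(2^kmn)$ (Balas, 1998).

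Fix $(S,K)$. Let $H'=\{i\in H\cap S:C_i>\lambda\}$ and $z_i=1-y_i$, and put
$$t=\sum_{i\in H'}z_i,\qquad Z=\sum_{i\in H'}(C_i-\lambda)z_i,\qquad E=\Delta+\lambda-\sum_{i\in H'}C_iz_i .$$
By (1), $E\ge0$ on LP. Moreover,
$$\Delta-Z=E+\lambda(t-1). \tag{3}$$
If $y$ is binary on $H$, then either $t=Z=0$ or $t\ge1$. In both cases $Z\le\Delta$. Intersect the $\rho$ convex hulls and add these inequalities to obtain (2). □

For $\rho=m$, this is a relaxation of size $O(m^2n)$ that implies the WFC inequalities. A semidefinite relaxation can replace the case distinction on $t$ by a polynomial of low degree. Kurpisz et al. (2021) use Chebyshev polynomials in this way for minimum knapsack.

**Theorem 3.** *Let $2\le\rho\le m$ be an integer and $k=\lceil m/\rho\rceil$. Every instance has a semidefinite relaxation with loss $\rho$ and size $2^{O(\sqrt k\log2k)}m^2n$.*

*Proof.* Use $\lfloor\rho/2\rfloor$ groups of size at most $k'=3k$. It suffices to enforce $Z\le2\Delta$ for each group $H$. With $\mathsf T$ the Chebyshev polynomial of degree $d=\lceil\sqrt{k'}\rceil$, let
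$$g(t)=\frac32\left(1-\mathsf T\Big(\frac{k'+1-2t}{k'-1}\Big)\Big/\mathsf T\Big(\frac{k'+1}{k'-1}\Big)\right).$$
The denominator is at least $1+2d^2/(k'-1)\ge3$. Hence $g(0)=0$, $0\le g\le2$ on $[0,k']$, and $g\ge1$ on $[1,k']$. By (3),
$$2\Delta-Z=g(t)E+(2-g(t))\Delta+\lambda\,t(t-1)\frac{g(t)}t+\sum_{i\in H'}(C_i-\lambda)\,z_i\,(g(t)-1). \tag{4}$$

On binary points, the functions $z_i$, $t$, $k'-t$, $z_i(t-1)$ and $t(t-1)$ are sums of squares of polynomials of degree at most 2. By the Markov–Lukács theorem, a polynomial that is nonnegative on $[a,b]$ is a combination of $1$, $t-a$, $b-t$ and $(t-a)(b-t)$ with sum-of-squares coefficients of no larger degree. Apply this to $g$, $2-g$ and $g/t$ on $[0,k']$, and to $g-1$ on $[1,k']$. By Farkas' lemma, $E$ and $\Delta$ agree on LP with nonnegative combinations of $e_0=1$ and the $O(mn)$ slacks $e_1,e_2,\dots$ of LP.

Let $w$ be the vector of monomials of degree $O(\sqrt k)$ in the variables $z_i$, $i\in H$. Let $B$ be block diagonal with blocks $e_jww^\top$. Then (4) gives a matrix $A_{S,K}\succeq0$ such that $2\Delta-Z=\operatorname{tr}(A_{S,K}B)$ at every solution. Impose these equations, for all $(S,K)$, on a matrix variable $B\succeq0$. The resulting relaxation implies $Z\le2\Delta$, and $B$ has order $2^{O(\sqrt k\log 2k)}mn$. □

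## 4. The lower bound for linear relaxations

### 4.1. The instances

Let $m=3p$ be sufficiently large. The instance $\mathcal I_m$ has $m$ facilities of capacity 2 and $2p$ customers of unit demand. Divide the facilities into $p$ *slots*, $p$ *hubs* and $p$ *backups*. Each slot gets one customer as its *anchor*. The other $p$ customers are *mobile*, and each has its own backup. Let $V$ consist of the mobile customers, the slots and the hubs. From now on, "customer" means mobile customer.

A *plan* $P$ is a family of disjoint subsets of $V$ of two kinds:

- a *pair* consists of a slot and a customer;
- a *star* consists of a hub and two customers.

A plan defines a solution. All slots and backups are open, and a hub is open exactly when it lies in a star. Anchors are served by their slots. A customer in a pair or star is served by its facility, and every other customer by its backup.

Call $T\subseteq V$ *admissible* if
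$$\#\text{slots}+2\,\#\text{hubs}-\#\text{customers}=1 .$$
Let $S$ be the set of facilities in $T$. Let $K$ contain the customers in $T$ and the anchors of its slots. Then $\lambda=1$. At a plan $P$, the value of $\Delta$ is the number $L$ of customers of $T$ served outside $T$. The left side of (2) is the number $t$ of closed hubs in $T$. Define
$$M_\varepsilon(T,P)=L-\varepsilon t .$$
Lemma 1 applies to $M_{1/\rho}$ for every relaxation with loss $\rho$.

Let $\Gamma$ be the group that permutes customers, slots and hubs separately. We have $M_\varepsilon(\sigma T,\sigma P)=M_\varepsilon(T,P)$ for $\sigma\in\Gamma$. Below, $\sigma$ is always uniform on $\Gamma$.

### 4.2. Proof of the bound

The proof combines the information method of Braverman and Moitra (2013) and Braun and Pokutta (2016) with a use of zero entries in the spirit of Rothvoß (2017). The idea is that three customers served outside $T$ account for disjoint parts of the factorization, each of weight almost 1. This is incompatible with an entry equal to $3-\varepsilon$, unless $\varepsilon$ is small.

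**Theorem 4.** *Every linear relaxation of $\mathcal I_m$ with loss $\rho$ has size at least $2^{\Omega(m/\rho)}-1$.*

*Proof.* Let $\varepsilon=1/\rho$ and $M_\varepsilon(T,P)=\sum_{\omega=1}^r\alpha_\omega(T)\beta_\omega(P)$, with nonnegative factors. We show that $\varepsilon=O((\ln r)/m)$.

*Step 1: reduction to a core.* Fix a core $\{u_1,u_2,u_3,s_1,s_2,s_3,h\}$ of three customers, three slots and a hub. Let $g=\lfloor(p-3)/6\rfloor$. Outside the core, fix $g$ pairs and $g$ stars, called *row blocks*. Fix another $g$ pairs and $g$ stars, called *column blocks*. All blocks are disjoint.

For an admissible subset $a$ of the core, let $T(a)$ be its union with a uniformly random family of row blocks. For a plan $b$ on the core, let $P(b)$ consist of $b$, all row blocks, and a uniformly random family of column blocks. Give $\Omega=\{1,\dots,r\}\times\Gamma$ the product of the counting and uniform measures, and set
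$$\alpha_a(\omega,\sigma)=\mathbb E\,\alpha_\omega(\sigma T(a)),\qquad \beta_b(\omega,\sigma)=\mathbb E\,\beta_\omega(\sigma P(b)).$$
Here the expectations are over the blocks. The blocks do not affect the slack, so the density $\alpha_a\beta_b$ has total mass $M_\varepsilon(a,b)$.

*Step 2: squares.* A *square* consists of a set $a$ of one customer and two slots of the core, and a pair or star $Z$ in the core, disjoint from $a$. It defines four densities:
$$\nu_{00}=\alpha_a\beta_{\{Z\}},\quad \nu_{10}=\alpha_{a\cup Z}\beta_{\{Z\}},\quad \nu_{01}=\alpha_a\beta_\emptyset,\quad \nu_{11}=\alpha_{a\cup Z}\beta_\emptyset .$$
The first three have mass 1, and $\nu_{00}\nu_{11}=\nu_{10}\nu_{01}$. Put $\delta=(\ln r)/g$ and
$$\psi=(\sqrt{\nu_{10}}-\sqrt{\nu_{00}})^2+(\sqrt{\nu_{01}}-\sqrt{\nu_{00}})^2 .$$
We claim that $\int\psi\le8\delta$.

Fix $\sigma$ and use the random plan $P(\{Z\})$. Let independent fair bits $x_0,\dots,x_g$ decide whether $Z$ and the $g$ row blocks of its kind are added to $a$, and average over the other blocks. For each $x$ the slack is 1, so the factorization gives a probability distribution on $\omega$. Since the bits are independent, their mutual informations with $\omega$ satisfy $\sum_i I(x_i;\omega)\le\ln r$.

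Relative entropy dominates the squared Euclidean distance between square roots of distributions. Hence that squared distance, for the laws of $\omega$ given $x_i=0$ and $x_i=1$, is at most $4I(x_i;\omega)$. Exchanging $Z$ with a row block of its kind preserves $P(\{Z\})$, so all $g+1$ terms have the same mean over $\sigma$. The first part of $\psi$ therefore has integral at most $4\delta$. For the second part, keep $T(a)$ and let the bits decide whether $Z$ and the column blocks of its kind belong to the plan. This proves the claim.

Next, we have pointwise
$$\nu_{11}\ge\nu_{10}+\nu_{01}-\nu_{00}-18\psi,\qquad \nu_{00}\le16\nu_{11}+4\psi. \tag{5}$$
If $\nu_{00}\le4\psi$, then $\nu_{10},\nu_{01}\le9\psi$, and both inequalities follow. Otherwise $\sqrt{\nu_{10}/\nu_{00}}$ and $\sqrt{\nu_{01}/\nu_{00}}$ lie in $[1/2,3/2]$. Then $\nu_{11}\ge\nu_{00}/16$, and
$$|\nu_{11}-\nu_{10}-\nu_{01}+\nu_{00}|=|\nu_{10}-\nu_{00}|\,|\nu_{01}-\nu_{00}|/\nu_{00}\le4\psi .$$

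Call a subset of $\Omega$ *negligible* for the square if its $\nu_{00}$-mass is $O(\delta)$. By the claim, using $\nu_{10}$ or $\nu_{01}$ gives the same notion. From (5) we obtain two rules.

(a) A set with negligible complement has $\nu_{11}$-mass at least $1-O(\delta)$.

(b) A set of $\nu_{11}$-mass $O(\delta)$ is negligible.

*Step 3: two customers.* For a customer $u$ of the core, let $a(u,i)=\{u,s_1,s_2,s_3\}\setminus\{s_i\}$. Let $X(u,i)$ be the support of $\alpha_{a(u,i)}$. Let $Y(u,j)$ be the support of $\beta_b$, where $b$ is the single pair $\{u,s_j\}$. For $i\ne j$ the corresponding slack is zero, so
$$X(u,i)\cap Y(u,j)=\emptyset\qquad(i\ne j). \tag{6}$$

Take $u'\ne u$ and consider the three squares
$$(a(u,1),\{u',s_1\}),\qquad(a(u',2),\{u,s_2\}),\qquad(a(u,3),\{u',s_3\}).$$
They share the same $\nu_{11}$, of mass 2. The supports of their densities $\nu_{00}$ are
$$R_1=X(u,1)\cap Y(u',1),\quad R_2=X(u',2)\cap Y(u,2),\quad R_3=X(u,3)\cap Y(u',3).$$
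By (6), $R_2$ is disjoint from $R_1$ and $R_3$. By (a), $R_1$ and $R_2$ each have $\nu_{11}$-mass at least $1-O(\delta)$. Hence $R_3\setminus R_1$ has $\nu_{11}$-mass $O(\delta)$. By (b), the complement of $R_1$ is negligible for the third square. In particular, the complement of $Y(u',1)$ has mass $O(\delta)$ under $\alpha_{a(u,3)}\beta_\emptyset$.

*Step 4: three customers.* For each customer $u$ of the core, let $u',u''$ be the other two. Consider the square $(a(u,3),\{h,u',u''\})$, whose density $\nu_{01}$ is $\alpha_{a(u,3)}\beta_\emptyset$. By Step 3, the set
$$X(u,3)\cap Y(u',1)\cap Y(u'',1)$$
has negligible complement. The three sets obtained in this way are disjoint by (6). The three squares share the same $\nu_{11}$, of mass $3-\varepsilon$. Rule (a) gives $3-\varepsilon\ge3-O(\delta)$. □

## 5. The lower bound for semidefinite relaxations

A semidefinite factorization writes each slack as the squared norm of a vector. We choose these vectors so that their inner products are close to polynomials of low degree. Markov's inequality then restricts the inner products, and positivity of a Gram matrix bounds $\varepsilon$.

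We expand functions on $\{0,1\}^Y$ in the characters $\chi_\beta(x)=(-1)^{\sum_{i\in\beta}x_i}$, $\beta\subseteq Y$. The norm $\|\cdot\|$ of a matrix is the Frobenius norm. A matrix function $\Phi$ is *bounded by $b$* if $0\preceq\Phi\preceq b\,\mathrm{Id}$ everywhere.

### 5.1. Square roots of low degree

The next lemma adapts the recursive decomposition of Kothari and Lin (2026, §3.1). The variance step and the doubling thresholds are theirs. They apply noise to all coordinates, which would hide a margin of order $1/m$. We average over spare coordinates instead. The resulting square root does not depend on how the other coordinates are organized, and we shall need this symmetry.

**Lemma 5.** *Let $q=2^\ell$ with $\ell\ge1$, let $q^*=8q\ell^2$, and let $d$ be a positive multiple of $q$. There is a map $\Psi$ from $r\times r$ matrix functions on $\{0,1\}^{2d}$ bounded by 1 to matrices of a fixed shape, with the following properties.*

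*(i) $0\preceq\mathbb E\Phi-\Psi(\Phi)\Psi(\Phi)^\top\preceq4(2/e)^q\,\mathrm{Id}$.*

*(ii) Let $\Phi$ be a random function on $\{0,1\}^d\times\{0,1\}^{2d}$, bounded by 1, whose law is invariant under permutations of the $3d$ coordinates. Let $G(x)=\Psi(\Phi(x,\cdot))$, and let $\tilde G$ be its Fourier part of degree at most $q^*$. Then $\mathbb E_\Phi\mathbb E_x\|G(x)-\tilde G(x)\|^2\le4re^{-q}$.*

*Proof.* Let $c_i=2^{i+1}i^2$ for $0\le i\le\ell$. Take a set $Y$ of at least $d$ coordinates and $\beta\subseteq Y$. Order $Y$ at random, and let $E_i$ consist of its first $2^id/q$ elements. *Stop* at the first $i$ with $|\beta\cap E_i|>c_i$. Let $w_Y(\beta)$ be the probability of never stopping.

Given $E_i$, the probability of stopping at $i$ depends only on $j=|\beta\cap E_i|$; call it $p_i(j)$. Thus $p_0(j)$ is the indicator of $j>0$. For $i\ge1$, stopping requires $j>c_i$ and
$$|\beta\cap E_{i-1}|\le c_{i-1}\le(1-1/i)\,j/2 .$$
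Since $E_{i-1}$ is a random half of $E_i$, Hoeffding's inequality for sampling without replacement gives $p_i(j)\le e^{-2^i}$.

Let $\Phi$ be bounded by $b$ on $\{0,1\}^Y$, and let $E\subseteq Y$ have size $2^id/q$. Expand $h=\Phi^{1/2}$ in the coordinates of $E$, as $\sum_{\beta\subseteq E}h_\beta\chi_\beta$. Define a function of the other coordinates by
$$\Phi^E=\sum_{\beta\subseteq E}p_i(|\beta|)\,h_\beta^2 .$$
It is bounded by $e^{-2^i}b$. For $i\ge1$ this follows from Parseval's identity. For $i=0$, $\Phi^E$ is the variance of $h$ over the coordinates in $E$, so it is at most $\mathbb E(h-\frac12\sqrt b\,\mathrm{Id})^2\preceq\frac b4\,\mathrm{Id}$.

In terms of the full expansion of $h$, the mean of $\Phi^E$ is $\sum_{\beta\subseteq Y}p_i(|\beta\cap E|)\hat h(\beta)^2$. Therefore
$$\mathbb E\Phi=\sum_{\beta\subseteq Y}w_Y(\beta)\hat h(\beta)^2+\sum_{i=0}^{\ell}\ \mathbb E_{|E|=2^id/q}\ \mathbb E\,\Phi^E . \tag{7}$$

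Start with $2d$ coordinates and apply (7) recursively to the functions $\Phi^E$. A node of the recursion is a sequence $(i_1,\dots,i_a)$, of *weight* $s=\sum_j2^{i_j}$. It comes with a uniformly random sequence $\mathbf E$ of disjoint sets of the corresponding sizes. Its function $\Phi^{\mathbf E}$ is bounded by $e^{-s}$ and has $2d-sd/q$ coordinates. Expand a node exactly when $s<q$.

There are at most $2^s$ nodes of weight $s$. The unexpanded nodes therefore contribute at most $\sum_{s\ge q}(2/e)^s\,\mathrm{Id}\preceq4(2/e)^q\,\mathrm{Id}$. Let $\Psi(\Phi)$ be the horizontal concatenation of the matrices
$$\sqrt{\Pr[\mathbf E]\,w_Y(\beta)}\ \ \widehat{(\Phi^{\mathbf E})^{1/2}}(\beta),$$
over all expanded nodes, all $\mathbf E$, and all subsets $\beta$ of the set $Y$ of remaining coordinates. This proves (i).

For (ii), let $X$ be the set of coordinates of $x$. The construction acts pointwise in $x$. Writing $h=(\Phi^{\mathbf E})^{1/2}$ as a function on $X\cup Y$, a node contributes
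$$\mathbb E_{\mathbf E}\sum_{\gamma:\,|\gamma\cap X|>q^*}w_Y(\gamma\cap Y)\,\|\hat h(\gamma)\|^2$$
to $\mathbb E_x\|G-\tilde G\|^2$. Also $w_Y(\gamma\cap Y)\le\Pr[|\gamma\cap E_\ell|\le c_\ell]$.

By invariance, we may fix $\Phi$ and choose $X$ at random. Given $\mathbf E$, the function $h$ is fixed, and $X,E_\ell$ are uniformly random disjoint $d$-subsets of its coordinates. Recall that $q^*=4c_\ell$. Conditioning on $X\cup E_\ell$ and applying Hoeffding's inequality gives, for each $\gamma$,
$$\Pr\big[\,|\gamma\cap X|>4c_\ell,\ |\gamma\cap E_\ell|\le c_\ell\,\big]\le e^{-c_\ell/2}\le e^{-q}.$$
Finally, $\sum_\gamma\|\hat h(\gamma)\|^2\le re^{-s}$. Summing over the nodes gives at most $re^{-q}\sum_s(2/e)^s\le4re^{-q}$. □

### 5.2. Two facts about polynomials

The first fact is a form of the polynomial method of Razborov (2003) and Sherstov (2011).

**Lemma 6.** *Choose independently uniform 2-subsets $x_i$ of $\{1,2,3,4\}$ and uniform permutations $\pi_i$ of this set, for finitely many $i$. Let $z_i$ be the indicator of $\pi_i(1)\in x_i$. Let $a(x)$ and $b(\pi)$ be vectors of norm at most $\alpha$ and $\beta$. Then $\varphi(z)=\mathbb E[\langle a(x),b(\pi)\rangle\mid z]$ differs from its Fourier part of degree at most $\delta$ by at most $\alpha\beta\,3^{-\delta/2}$ at every point.*

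*Proof.* View the kernel $(-1)^{z_i}$ as an operator between the $L^2$ spaces of $\pi_i$ and $x_i$. It and its adjoint annihilate constants. The signs attached to two distinct elements of $\{1,2,3,4\}$ have correlation $-1/3$. The squared norm of the operator is thus $(1+1/3)/4=1/3$.

Since $z$ is uniform, $\hat\varphi(\gamma)=\mathbb E[\langle a,b\rangle\chi_\gamma(z)]$. The operators with kernels $\chi_\gamma(z)$ have norms $3^{-|\gamma|/2}$. Their ranges are mutually orthogonal, and so are the ranges of their adjoints. Any signed sum of those with $|\gamma|>\delta$ therefore has norm at most $3^{-\delta/2}$. □

**Lemma 7.** *Let $F$ be a bivariate polynomial of degree at most $\delta$, where $\delta\ge1$, and let $d\ge4\delta^2$. Suppose that $|F(i,j)|\le b(1+i+j)$ for all integers $0\le i,j\le d$. Then*
$$|F(1,1)-F(1,0)-F(0,1)+F(0,0)|=O(b\delta^2/d).$$

*Proof.* Let $P(j)$ be one of $F(j,j)$, $F(j,2)$, $F(1,j)$ and $F(0,j)$. The polynomial $R(j)=(P(j)-P(0))/j$ has absolute value at most $9b$ at $1,\dots,d$. Let $\mu$ be the maximum of $|R'|$ on $[1,d]$. Markov's inequality gives $\mu\le\frac{2\delta^2}{d-1}(9b+\mu/2)$, so $\mu=O(b\delta^2/d)$.

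The second difference $P(2)-2P(1)+P(0)=2(R(2)-R(1))$ is therefore $O(b\delta^2/d)$. Combining the four second differences with coefficients $1,-1,-2,1$ gives twice the quantity to be bounded. □

### 5.3. The main estimate

Put
$$\theta=\theta(r,m)=\frac{\log^2(4rm)\,(\log\log(4rm))^4}{m}.$$

**Proposition 8.** *Let $0<\varepsilon\le1$ and $0\le\kappa\le1$. Suppose that $M_\varepsilon(T,P)+\kappa=\operatorname{tr}(A(T)B(P))$ for all admissible $T$ and all plans $P$, with positive semidefinite matrices of order $r$. Then, for every integer $N\ge3$,*
$$\varepsilon\le\frac{2N}{N-1}\,\kappa+O(N^3\theta).$$

*Proof.* We may assume that $N^3\theta$ is below a small absolute constant. By Lemma 1, we may also assume that $B\preceq\mathrm{Id}$ and $A\preceq2rp\,\mathrm{Id}$.

Let $q$ be the least power of two with $(2/e)^q\le(rp)^{-6}$, and let $d$ be the largest multiple of $q$ with $24d\le p$. Then $d\ge p/48$ and $(q^*)^2/d=O(\theta)$. In particular, $d\ge N$ and $d\ge4(6q^*)^2$.

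*Step 1: a reference plan.* Fix the following disjoint objects:

- $2d$ *spare triples*, each made of a slot and two customers;
- $9d$ pairs, in which the customer is called the *resident* of the slot;
- $3d$ stars.

The other customers, at least $5d$ in number, are *loose*. The other hubs are closed. A vector $x'\in\{0,1\}^{2d}$ selects, in each spare triple, the customer that is paired with the slot.

A *move* $us$ replaces the resident of a slot $s$ by a loose customer $u$. For a set $\mu$ of disjoint moves, let $P(\mu,x')$ be the resulting plan.

An admissible set $T$ is *regular* if it has $4d+N-2$ slots and $2d$ hubs, and is a union of objects of the following kinds: whole pairs, whole stars, loose customers, closed hubs, and slots of pairs taken without their residents. Slots of the last kind are *vacant*.

Let a regular $T$ have $L$ loose customers and $t$ closed hubs. Then it has $L-2t+1$ vacant slots. If the moves in $\mu$ use loose customers and vacant slots of $T$, then
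$$M_\varepsilon(T,P(\mu,x'))=L-|\mu|-\varepsilon t\qquad\text{for all }x'.$$

*Step 2: vectors.* With $\Psi$ from Lemma 5, define
$$G(\sigma,\mu)=\Psi\big(x'\mapsto B(\sigma P(\mu,x'))\big),\qquad v_\mu=\big(A(\sigma T)^{1/2}G(\sigma,\mu)\big)_{\sigma\in\Gamma}.$$
The inner product of such vectors is the mean over $\sigma$ of the Frobenius product. For $T$ and $\mu$ as in Step 1, Lemma 5(i) gives
$$\|v_\mu\|^2=L-|\mu|-\varepsilon t+\kappa+O(1/p). \tag{8}$$

Put $\eta_\mu=v_\emptyset-v_\mu$ and $F(T;\mu,\nu)=\langle\eta_\mu,\eta_\nu\rangle$. Suppose that $\pi\in\Gamma$ fixes the spare triples pointwise and preserves the families of pairs and stars. Then $G(\sigma\pi,\mu)=G(\sigma,\pi\mu)$, and so $F(\pi T;\pi\mu,\pi\nu)=F(T;\mu,\nu)$.

Consider the regular sets with $N$ vacant slots and $t\in\{0,1\}$ closed hubs. By this symmetry, the following numbers depend only on $t$, where $u\ne u'$ and $s\ne s'$:
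$$\xi_t=\|\eta_{us}\|^2,\quad \gamma_t=\langle\eta_{us},\eta_{us'}\rangle,\quad \beta_t=\langle\eta_{us},\eta_{u's}\rangle,\quad \omega_t=\langle\eta_{us},\eta_{u's'}\rangle .$$
Steps 3 and 4 prove that
$$|\omega_0|,\ \ |\omega_1|,\ \ |\xi_1-\xi_0|,\ \ |\gamma_1-\gamma_0|\ =\ O(N\theta). \tag{9}$$

*Step 3: the quantities in (9) are mixed differences.* For each of them, choose a base set and two families of $d$ gadgets, all disjoint. A gadget consists of four blocks with the same numbers of customers, slots and hubs. Its first block is *special*. Each of the other three is a union of whole pairs or a whole star.

The table specifies the special blocks, their moves and the base. In it, $u,u'$ are loose, $h$ is closed, and slots are taken without their residents.

| Quantity | Special block, family 1 | Special block, family 2 | Base |
|---|---|---|---|
| $\omega_t$ | $\{u,s\}$; $us$ in $\mu$ | $\{u,s\}$; $us$ in $\nu$ | $N-2$ slots, $N-3+2t$ loose customers, $t$ closed hubs, $2d-t$ stars |
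| $\xi_1-\xi_0$ | $\{u,u',s,s'\}$; $us$ in $\mu$ and in $\nu$ | $\{h,u,u'\}$; no move | $N-2$ slots, $N-3$ loose customers |
| $\gamma_1-\gamma_0$ | $\{u,u',s,s'\}$; $us$ in $\mu$, $us'$ in $\nu$ | $\{h,u,u'\}$; no move | $N-2$ slots, $N-3$ loose customers |

Step 1 provides enough objects for each row. For $z\in\{0,1\}^{2d}$, let $T_z$ consist of the base and two random blocks from each gadget. The special block of gadget $i$ is included exactly when $z_i=1$. Every $T_z$ is regular.

Let $\mu_z,\nu_z$ collect the moves of the gadgets with $z_i=1$, and put $F(z)=\mathbb E\,F(T_z;\mu_z,\nu_z)$. Let $F(i,j)$ be the mean of $F(z)$ over the vectors with $i$ ones in the first family and $j$ in the second. Since $\eta_\emptyset=0$, the quantity in each row equals
$$F(1,1)-F(1,0)-F(0,1)+F(0,0).$$
By (8), $|F(i,j)|=O(N(1+i+j))$.

*Step 4: low degree.* Fix $d$ disjoint moves, and let $\mu^x$ be the subset selected by $x\in\{0,1\}^d$. Each move involves a slot and two customers, just as a spare triple does. Permuting these $3d$ triples, or exchanging the two customers within a triple, is an element of $\Gamma$. Hence the law of the random function
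$$(x,x')\mapsto B(\sigma P(\mu^x,x'))$$
is invariant under permuting and flipping coordinates.

Let $\tilde G(\sigma,\cdot)$ be the part of degree at most $q^*$ of $x\mapsto G(\sigma,\mu^x)$. For every fixed $x$,
$$\mathbb E_\sigma\|G(\sigma,\mu^x)-\tilde G(\sigma,x)\|^2\le4re^{-q},\qquad \mathbb E_\sigma\|\tilde G(\sigma,x)\|^4\le9^{q^*}r^2. \tag{10}$$
Indeed, by invariance under flips both left sides are independent of $x$, so we may average over $x$. The first bound is then Lemma 5(ii). The second follows from $\|G\|^2\le r$ and Bonami's inequality $\mathbb E g^4\le9^{\deg g}(\mathbb E g^2)^2$ (O'Donnell, 2014), which extends to vector-valued $g$ by Minkowski's inequality.

Apply this separately to the $d$ moves available to $\mu$ and to the $d$ moves available to $\nu$. For $c\in\{0,1\}^{2d}$, we obtain approximations $\tilde G_1(\sigma,c)$ of $G(\sigma,\mu_c)$ and $\tilde G_2(\sigma,c)$ of $G(\sigma,\nu_c)$. Set
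$$W_c(\sigma)=\big(G(\sigma,\emptyset)-\tilde G_1(\sigma,c)\big)\big(G(\sigma,\emptyset)-\tilde G_2(\sigma,c)\big)^\top,\qquad \varphi_c(z)=\mathbb E\,\langle A(\sigma T_z),W_c(\sigma)\rangle .$$
The matrix $W_c$ has degree at most $2q^*$ in $c$. By (8), (10) and the choice of $q$,
$$F(z)=\varphi_z(z)+O(1/p),\qquad (\mathbb E_\sigma\|W_c(\sigma)\|^2)^{1/2}\le4r\,3^{q^*}.$$

We now use Lemma 6 for each fixed $c$. Let $T^x$ consist of the base and the two blocks selected by $x_i$ in each gadget $i$. Let $\pi_i$ permute the four blocks of that gadget, and regard $\pi$ as an element of $\Gamma$. Take
$$a(x)=(A(\sigma T^x))_\sigma,\qquad b(\pi)=(W_c(\sigma\pi))_\sigma .$$
Given $z$, the set $\pi^{-1}T^x$ has the law of $T_z$. Thus $\mathbb E[\langle a,b\rangle\mid z]=\varphi_c(z)$. As $\|a\|\le2r^{3/2}p$, truncating $\varphi_c$ at degree $4q^*$ changes it by at most $8r^{5/2}p\,3^{-q^*}=O(1/p)$.

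Truncation in $z$ is linear, so it does not increase the degree in $c$. Setting $c=z$ shows that $F(z)$ is within $O(1/p)$ of a polynomial of degree at most $6q^*$. Averaging within the two families turns this polynomial into one in $(i,j)$ of no larger degree. Lemma 7 now gives (9), because $1/p=O(\theta)$.

*Step 5: positivity.* Fix $t\in\{0,1\}$ and a regular set with $N$ vacant slots, $t$ closed hubs and $L=N+2t-1$ loose customers. Write $b_t=\xi_t-\gamma_t$. Expanding
$$\|\eta_{us}-\eta_{us'}-\eta_{u's}+\eta_{u's'}\|^2\ge0$$
gives $\beta_t\le b_t+\omega_t$. Let $\bar\eta=\frac1N\sum_{u,s}\eta_{us}$, where the sum runs over all $LN$ moves. Then
$$\begin{aligned}\|\bar\eta\|^2&=\tfrac LN\big(\xi_t+(N-1)\gamma_t+(L-1)\beta_t+(L-1)(N-1)\omega_t\big)\\&\le L\xi_t+\tfrac LN(L-N)\,b_t+L(L-1)\,\omega_t .\end{aligned}$$
By (8), $2\langle v_\emptyset,\eta_{us}\rangle=1+\xi_t+O(1/p)$. Using (8) and (9), we get
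$$0\le\|v_\emptyset-\bar\eta\|^2\le\kappa-\varepsilon t+\tfrac LN(L-N)\,b_t+O(N^3\theta).$$
For $t=0$ and $t=1$, this reads
$$\tfrac{N-1}N\,b_0\le\kappa+O(N^3\theta),\qquad \varepsilon\le\kappa+\tfrac{N+1}N\,b_1+O(N^3\theta).$$
By (9), $b_1\le b_0+O(N\theta)$. Combining the three inequalities proves the proposition. □

### 5.4. From the estimate to the loss and the gap closed

**Theorem 9.** *If a semidefinite relaxation of $\mathcal I_m$ has size $r$ and loss $\rho$, then $\rho=\Omega(1/\theta(r,m))$. In particular, for $k=m/\rho\ge1$,*
$$4rm\ge2^{\Omega(\sqrt k/\log^22k)} .$$

*Proof.* Apply Lemma 1 and Proposition 8 with $\varepsilon=1/\rho$, $\kappa=0$ and $N=3$, and note that $\theta(r+1,m)=O(\theta(r,m))$. For $\ell=\log(4rm)$, the result says that $\ell\log^2\ell=\Omega(\sqrt k)$. Either $\ell\ge2k$ or $\log\ell\le\log2k$, and both cases give the second statement. □

For given costs, let $z^*$, $z_{\rm LP}$ and $z_R$ be the minimum costs over conv(CFLP), LP and a relaxation $R\subseteq{\rm LP}$. The *fraction of the gap closed* by $R$ is $(z_R-z_{\rm LP})/(z^*-z_{\rm LP})$. Requiring $R\subseteq{\rm LP}$ adds only $O(mn)$ to the size.

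**Theorem 10.** *Let $R\subseteq{\rm LP}$ be a linear or semidefinite relaxation of $\mathcal I_m$ of size $r$, with $\theta=\theta(r,m)$ below a small absolute constant. There are 0/1 opening and service costs, not necessarily metric, such that:*

*(i) $z_{\rm LP}<z^*$, and one FC inequality closes the whole gap;*

*(ii) $R$ closes a fraction $O(\theta^{1/4})$ of the gap.*

*Proof.* For an admissible $T$, charge 1 for opening each hub of $T$ and 1 for each unit of demand of $K$ served outside $S$. All other costs are zero. Up to an additive constant, the objective is $\Delta-t$, where $t$ is the sum of $1-y_h$ over the hubs of $T$.

The FC inequality gives $\Delta-t\ge0$. Opening every facility and serving $K$ from $S$ attains 0, so $z^*=0$. By (1), the points of LP satisfy $\Delta\ge\max\{0,2t-1\}$. Hence $z_{\rm LP}\ge-1/2$.

Choose the $T$ for which $z_R$ is smallest, and put $\kappa=-z_R\in[0,1/2]$. Lemma 1 applies to $M_1+\kappa$. Proposition 8, with $N=\lceil\theta^{-1/4}\rceil$, gives $2\kappa\ge1-O(\theta^{1/4})$. Thus $z_{\rm LP}\le z_R<0$, and the fraction closed is $1-z_R/z_{\rm LP}\le1-2\kappa$. □

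The fraction tends to zero whenever $r=2^{o(\sqrt m/\log^2m)}$.

## 6. Conclusions

We measured the size needed to approximate all Flow Cover inequalities within a factor $\rho$. The worst-case exponent is $m/\rho$ for linear relaxations. For semidefinite relaxations and $\rho\ge2$, it is $\sqrt{m/\rho}$ up to logarithmic factors. Keeping one setup term per inequality, as the Weak Flow Covers do, is therefore nearly the best that a relaxation of polynomial size can guarantee.

These are worst-case statements about relaxations fixed before the costs are known. They do not bound the running time of separation algorithms, which may generate different cuts for different costs. We leave open the logarithmic factors in the semidefinite exponent and its value for $1\le\rho<2$.
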